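\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\con}{\mathsf{con}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Full}{\mathsf{Full}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A Dichotomy for Near-Linear Materialisation of Frontier-Guarded Datalog with Equality and Equivalence Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Custom algorithms can compute the consequences of certain datalog rules much faster than semina\"ive evaluation, but they are usually designed by hand, one rule set at a time. We ask when a near-linear custom algorithm exists. We consider programs without negation and constants that consist of symmetric--transitive closure modules and of rules whose head is an equality, belongs to such a module, or has all its variables in one ordinary body atom. Rule bodies, arities, and recursion are unrestricted. We prove that every such program falls into one of two cases. In the first, an automatically generated reduction to congruence closure materialises $N$ facts in expected time $O(N \log N)$, with equivalence relations stored as partitions. In the second, materialisation is at least as hard as detecting a triangle or a hyperclique in a hypergraph with $N$ edges. Which case applies is decidable in exponential time. Thus, unless one of these detection problems can be solved in near-linear time, our algorithm is near-linear on every program of this class for which any algorithm is.
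\end{abstract}

\section{Introduction}

Datalog \cite{ahv} is widely used to reason over knowledge graphs and to analyse programs. Many systems precompute everything that follows from a program and a set of facts, and the result is called the \emph{materialisation}. The standard method, \emph{semina\"ive evaluation}, visits each applicable rule instance once. This can be wasteful, since one fact may be the head of very many instances.

Hu, Motik, and Horrocks \cite{hmh19,hmh22} proposed to split a program into \emph{modules} and to handle some of these using custom algorithms. One of their modules closes a relation under symmetry and transitivity by maintaining its connected components. Congruence closure \cite{dst,no} and bidirected Dyck reachability \cite{ccp} achieve similar savings for other rules. Each of these algorithms was designed for particular rules, and Hu et al.\ remark that they know no general way to avoid redundant derivations. This leaves two basic questions. Which rule sets have a fast custom algorithm? And can that algorithm be derived from the rules? On large datasets, `fast' should mean nearly linear in the number of input facts.

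For single queries, the answers are well understood. Acyclic Boolean conjunctive queries can be evaluated in linear time \cite{yannakakis}, and queries with a cyclic core are as hard as detecting a triangle or a hyperclique \cite{bb,bgs}. Carmeli and Kr\"oll \cite{ck} began to extend this classification to data satisfying functional dependencies, and a recent preprint \cite{fdpc} completes it for combinatorial algorithms. Related results concern direct access \cite{ccm} and tuple-generating dependencies \cite{clp}. In all of these works the constraints are promised to hold, whereas a module must enforce its rules. For recursive programs, guardedness is a sufficient condition for linear time \cite{ggv}. Dichotomies and partial classifications are known for other tasks, such as context-free reachability \cite{kd} and property testing of monadic datalog \cite{almps}. We know of no earlier classification of near-linear materialisation, even for programs in which every head is an equality.

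In this paper we answer both questions for a class of programs that we call \emph{compact}. Such a program has no negation and no constants. It can contain any number of symmetric--transitive modules, arbitrary rules that derive equalities or facts of these modules, and frontier-guarded rules. The class includes monadic datalog, all equality-generating dependencies, and the rules behind the three algorithms mentioned above.

We show that a compact program is hard or easy according to whether it has a finite \emph{obstruction}, which can be decided in exponential time. If it has none, we translate the program so that its materialisation on $N$ facts becomes a congruence closure problem of size $O(N)$. This takes expected time $O(N \log N)$ in total, even if the facts arrive one at a time. If it has one, then sparse triangle or hyperclique detection reduces to materialisation in linear time. The reduction applies to all algorithms, including those that use fast matrix multiplication. Assuming that these detection problems are not solvable in near-linear time, we thus obtain an exact classification. Under the same assumption, we also classify all datalog programs without negation, constants, and equality whose materialisation can be listed explicitly in near-linear time.

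The main difficulty lies in the lower bound. A hard instance for one rule must not trigger any other rule, because the resulting merges could destroy the instance. Moreover, an equality rule can be hard even though the core of its body is acyclic. We overcome both problems by building the reduction from an extremal violation of the whole program. All proofs are given in the appendix.

\section{Preliminaries}\label{sec:prelim}

An \emph{atom} has the form $P(x_1,\dots,x_k)$, where $k \geq 0$ and each $x_i$ is a variable. A \emph{fact} has constants in place of variables, and a \emph{dataset} $D$ is a finite set of facts. We write $\con(D)$ for its constants. A \emph{homomorphism} between datasets maps constants so that facts go to facts. A \emph{rule} has the form
\[
B_1 \wedge \dots \wedge B_k \rightarrow H,
\]
where $k \geq 1$, each $B_i$ is an atom, and the head $H$ is an atom or an equality $x \approx y$. Each variable of $H$ must occur in the body. A \emph{program} $\Pi$ is a finite set of rules.

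A \emph{match} of a rule in $D$ is a substitution $\sigma$ that maps all body atoms into $D$. It is \emph{violated} if the head is an atom $H$ with $H\sigma \notin D$, or an equality $x \approx y$ with $\sigma(x) \neq \sigma(y)$. A dataset with no violated match of a rule of $\Pi$ is a \emph{model} of $\Pi$.

Let $E$ be a dataset of \emph{explicit facts}. These can use any predicate of $\Pi$, as is appropriate for a module that receives facts from other modules. Repairing violated matches, by adding a fact or merging two constants, eventually produces a dataset $I$ and a map $\eta$ from constants to their representatives \cite{ahv,mnph}. The pair $(I,\eta)$ is the \emph{materialisation}. It is determined up to renaming by three properties: $I$ is a model; $\eta$ is a homomorphism from $E$ to $I$ that is onto $\con(I)$; and every homomorphism from $E$ to a model factors through $\eta$.

A rule with an atom in its head is \emph{frontier-guarded} \cite{blms} if all head variables occur in one body atom. A program is \emph{basic} if each rule is frontier-guarded or has an equality as its head. A predicate $Q$ is a \emph{closure predicate} of $\Pi$ if $\Pi$ contains the module
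\begin{equation}\label{eq:stc}
Q(x,y) \rightarrow Q(y,x), \qquad Q(x,y) \wedge Q(y,z) \rightarrow Q(x,z).
\end{equation}
All other predicates are \emph{ordinary}. A program is \emph{compact} if the head of each rule outside these modules is
\begin{itemize}
\item an equality, or an atom with a closure predicate, or
\item an atom that has at most one variable, or all of whose variables occur in one ordinary body atom.
\end{itemize}
The \emph{compact representation} of the materialisation consists of $\eta$, the ordinary facts of $I$, and the equivalence classes of each closure predicate. Throughout, the program is fixed, $N = |E|$, and we use a word RAM. \emph{Near-linear} means $N^{1+o(1)}$.

A finite family of sets is \emph{acyclic} if it has a \emph{join tree}---that is, a tree on its members in which the members containing any given element are connected. Its \emph{Gaifman graph} joins two elements if some member contains both. A family is acyclic if and only if this graph has no chordless cycle of length at least four and each clique lies in a member \cite{bfmy}. A rule body is acyclic if the variable sets of its atoms are.

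The congruence closure of ground equations of total size $n$ can be maintained, as equations and terms are added, using $O(n \log n)$ dictionary operations \cite{dst,no}. This is $O(n \log n)$ expected time with hashing, or $O(n \log^2 n)$ deterministic time.

For $t \geq 3$, an instance $W$ of the \emph{Loomis--Whitney problem} $\LW_t$ consists of sets $W_1,\dots,W_t$ of total size $N$, where the tuples in $W_j$ are indexed by $\{1,\dots,t\} \setminus \{j\}$. A \emph{solution} is a tuple $(v_1,\dots,v_t)$ that, for each $j$, belongs to $W_j$ once $v_j$ is removed. The problem is to decide whether a solution exists. The \emph{sparse hyperclique hypothesis} states that no $\LW_t$ can be solved in near-linear expected time. For $t = 3$, this concerns triangle detection in a graph with $N$ edges. For $t \geq 4$, it follows from the conjecture that finding a $t$-clique in a $(t-1)$-uniform hypergraph with $n$ vertices takes time $n^{t-o(1)}$ \cite{lww}.

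\section{Motivation}\label{sec:motivation}

The following examples show that the cost of a rule cannot be read off its body.

\begin{example}\label{ex:easy}
Consider the following rules.
\begin{align}
R(x,y) \wedge S(y,z) \wedge R(x,y') \wedge S(y',z') &\rightarrow z \approx z' \label{eq:ex1a}\\
R(x,y) \wedge S(y,z) \wedge T(z,w) \wedge U(w,x) &\rightarrow P(x) \label{eq:ex1b}
\end{align}
On the facts $R(a,b_i)$ and $S(b_i,c)$ for $1 \leq i \leq n$, rule \eqref{eq:ex1a} has $n^2$ applicable instances. Rule \eqref{eq:ex1b} has a cyclic body, and no predicate is functional. Nevertheless, the program is easy. We introduce function symbols $f$ and $g$, and we assert $f(y) \approx z$ and $g(x) \approx f(y)$ for those facts $S(y,z)$ and $R(x,y)$ that lie on an $R$--$S$ path. This enforces \eqref{eq:ex1a}. Rule \eqref{eq:ex1b} then needs just one test $T(g(x),w)$ for each fact $U(w,x)$.
\end{example}

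\begin{example}\label{ex:hard}
The following rule says that $R$ and $S$ together form a key.
\begin{equation}\label{eq:key}
R(x,y) \wedge S(x,z) \wedge R(x',y) \wedge S(x',z) \rightarrow x \approx x'
\end{equation}
Its body folds onto a path, but the rule is hard. Given an instance of $\LW_4$, use four disjoint kinds of constants: $x = (v_1,v_2)$, $y = (v_2,v_3)$, $x' = (v_3,v_4)$, and $z = (v_4,v_1)$. Each body atom mentions three coordinates, and we create a fact for each tuple in the corresponding $W_j$. A pair $y,z$ fixes all four coordinates, so it has at most one common neighbour of each kind. Hence the rule is violated exactly when there is a solution.

This reduction is fragile. If we add a rule that makes $R$ functional, then constants are merged even when there is no solution. In fact, the program then becomes easy.
\end{example}

\section{Framework}\label{sec:framework}

In this section $\Pi$ is a basic program. Closure predicates are added in Section~\ref{sec:stc}.

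\subsection{Obstructions}

We study datasets that are assembled from copies of parts of a small pattern. Intuitively, the constants of the pattern are the variables of a rule, and the parts are the sets of variables whose joint values we can afford to store.

\begin{definition}\label{def:template}
A \emph{template} is a pair $(A,\F)$. Here $A$ is a nonempty dataset, whose constants are called \emph{colours}, and $\F$ is a family of sets of colours, called \emph{faces}. The family must be closed under intersection, and the colours of each fact of $A$ must lie in a face.

Assume infinitely many constants of each colour, among them the colour itself, and write $\col(w)$ for the colour of $w$. A \emph{cell} is a set $c$ of constants with distinct colours such that $\col(c) \in \F$. A \emph{complex} is a finite nonempty set $X$ of cells in which the intersection of any two members is a cell (not necessarily in $X$). We write $\con(X)$ for the union of these cells. The dataset $D(X)$ contains each fact $P(\bar w)$ such that $\bar w$ lies in a cell of $X$ and $P(\col(\bar w)) \in A$. An acyclic complex is called a \emph{tree}.
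\end{definition}

A tree can contain many copies of the same face. Note that $\F$ is itself a complex, and that $D(\F) = A$.

\begin{definition}\label{def:obstruction}
A template $(A,\F)$ is an \emph{obstruction} for $\Pi$ if $D(X)$ is a model of $\Pi$ for every tree $X$, but $A$ is not.
\end{definition}

For example, the body of \eqref{eq:key}, with all subsets of its atoms' variable sets as faces, is an obstruction for that rule. Indeed, the Gaifman graph of a tree is then a forest, whereas a violated match is a cycle of length four.

\subsection{Finding Obstructions}

Algorithm~\ref{alg:saturate} searches for an obstruction starting from a rule $r$. It maintains a dataset $A$, a map $\pi$ from the variables of $r$ onto the colours of $A$, and a set $\Phi$ of \emph{dependencies} $g : \bar b \to a$. Here $\bar b$ is a tuple of colours, $a$ is a colour, and $g$ is a label. A set of colours is \emph{closed} if, for each dependency, it contains $a$ whenever it contains $\bar b$. For a body atom $\alpha$ of $r$, let $\cl(\alpha)$ be the least closed set containing $\pi(x)$ for each variable $x$ of $\alpha$. The \emph{current template} consists of $A$ and all closed subsets of the sets $\cl(\alpha)$.

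The algorithm turns each violation in a tree into a new fact, an identification of colours, or a dependency. We say that it \emph{resolves} $r$ if, at the end, $\pi$ is not a violated match of $r$ in $A$.

\begin{algorithm}[t]
\caption{$\textsc{Saturate}(\Pi,r)$}\label{alg:saturate}
\begin{algorithmic}[1]
\State $A :=$ the body of $r$ viewed as a dataset, \quad $\pi :=$ the identity, \quad $\Phi := \emptyset$
\While{a rule of $\Pi$ has a violated match $\sigma$ in $D(X)$ for a tree $X$ over the current template}
  \State fix a join tree of $X$
  \If{the head of this rule is an atom $H$}
    \State add $\col(H\sigma)$ to $A$ \label{ln:fact}
  \Else
    \State let $u$ and $u'$ be the two constants that the head equates under $\sigma$
    \State let $c_0,\dots,c_p$ be a shortest join tree path with $u \in c_0$ and $u' \in c_p$
    \If{$\col(u) \neq \col(u')$}
      \State identify $\col(u)$ and $\col(u')$ throughout $A$, $\pi$, and $\Phi$ \label{ln:merge}
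    \Else
      \State add $g : \col(c_0 \cap c_1) \to \col(u)$ to $\Phi$, where $g$ is fresh \label{ln:dep}
    \EndIf
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

Consider a run on rule \eqref{eq:ex1b} in Example~\ref{ex:easy}. Two $R$--$S$ paths that share only their start violate \eqref{eq:ex1a}, which yields the dependency $y \to z$. Two copies of the new face $\{x,y,z\}$ that share only $x$ then yield $x \to z$. Now $\{x,y,z\}$ and $\{x,z,w\}$ form a tree that contains the whole body, so $P(x)$ is added and the rule is resolved.

\begin{theorem}\label{thm:saturate}
Let $\Pi$ be basic. Algorithm~\ref{alg:saturate} terminates and can be run in time exponential in the size of $\Pi$. Whether it resolves a rule does not depend on its choices, and it resolves every rule with an acyclic body. If it does not resolve a rule, then its final template is an obstruction. If it resolves all rules, then $\Pi$ has no obstruction.
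\end{theorem}

\subsection{Computing the Materialisation}\label{sec:upper}

Suppose that all rules are resolved, and fix one run for each rule $r$. We translate every iteration of these runs into Horn clauses with equality, using the labels of dependencies as function symbols.

Consider the state at the start of an iteration. For each body atom $\alpha$ and each colour $a \in \cl(\alpha)$, we define a term $\mathsf{t}_{\alpha,a}$ over the variables of $\alpha$. If $a = \pi(x)$ for a variable $x$ of $\alpha$, the term is one such $x$. Otherwise, it is $g(\mathsf{t}_{\alpha,b_1},\dots,\mathsf{t}_{\alpha,b_k})$, where $g : b_1,\dots,b_k \to a$ is the dependency that first adds $a$ when $\cl(\alpha)$ is computed.

Let $X$ be the tree used in the iteration. For each cell $c \in X$, let $D_c$ be the conjunction of the facts in $D(\{c\})$. For each ordered pair $c,d$ of neighbours in the join tree, let $M_{c,d}$ be an atom with a fresh predicate whose arguments list $c \cap d$. Let $\Full_c = D_c \wedge \bigwedge_e M_{e,c}$, where $e$ ranges over the neighbours of $c$. For all neighbours $c$ and $d$, we assign to $c$ the clause
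\begin{equation}\label{eq:msg}
D_c \wedge \bigwedge\nolimits_{e \neq d} M_{e,c} \rightarrow M_{c,d}.
\end{equation}
These clauses perform the semijoins of Yannakakis \cite{yannakakis}. If the iteration executes line~\ref{ln:fact}, we choose a cell $c$ that contains the constants of $H\sigma$ and assign to it the clause
\begin{equation}\label{eq:fact}
\Full_c \rightarrow H\sigma.
\end{equation}
Otherwise, let $s_0 = u$, $s_{p+1} = u'$, and $s_j = g_j(c_{j-1} \cap c_j)$ for $1 \leq j \leq p$. Each $g_j$ is a fresh function symbol, except that $g_1$ is the new label $g$ if line~\ref{ln:dep} is executed. For $0 \leq j \leq p$, we assign to $c_j$ the clause
\begin{equation}\label{eq:eq}
\Full_{c_j} \rightarrow s_j \approx s_{j+1}.
\end{equation}
Finally, for each cell $c$ we choose a body atom $\alpha(c)$ with $\col(c) \subseteq \cl(\alpha(c))$. In the clauses assigned to $c$, we replace each constant $w$ by the term $\mathsf{t}_{\alpha(c),\col(w)}$. Let $\Gamma$ be the set of all clauses obtained in this way from all the runs.

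The variables of each clause in $\Gamma$ come from a single body atom. This allows Algorithm~\ref{alg:mat} to instantiate $\Gamma$ separately for each explicit fact, without computing any join.

\begin{algorithm}[t]
\caption{$\textsc{Mat-CC}(\Gamma,E)$}\label{alg:mat}
\begin{algorithmic}[1]
\For{\textbf{each} $F \in E$, in order of arrival}
  \State assert $F$
  \State assert each instance of a clause in $\Gamma$ whose variables are mapped to constants of $F$
  \State register each fact over the predicates of $\Pi$ and the constants of $F$ as a \emph{candidate}
\EndFor
\State $\eta :=$ the map sending each constant to its class under the entailed equalities
\State $I := \{\eta(F') \mid F' \text{ is an entailed candidate}\}$
\end{algorithmic}
\end{algorithm}

Entailment from ground Horn clauses with equality can be decided efficiently \cite{gallier}. We reduce it to congruence closure by a known encoding \cite{cs}. An atom $P(\bar s)$ is read as the equation $f_P(\bar s) \approx \top$. A ground clause $p_1 \approx \top \wedge \dots \wedge p_k \approx \top \rightarrow s \approx s'$ is then asserted as
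\begin{equation}\label{eq:if}
\mathit{if}(p_1,\dots,p_k) \approx s \qquad \text{and} \qquad \mathit{if}(\top,\dots,\top) \approx s',
\end{equation}
with a fresh symbol $\mathit{if}$ for each ground clause.

\begin{theorem}\label{thm:upper}
If a basic program has no obstruction, then Algorithm~\ref{alg:mat} computes its materialisation in expected time $O(N \log N)$, or in deterministic time $O(N \log^2 N)$. These bounds include maintaining the materialisation after each arriving fact.
\end{theorem}

\subsection{The Lower Bound}

If an obstruction exists, then it is hard even to recognise that there is nothing to derive.

\begin{theorem}\label{thm:lower}
If a basic program $\Pi$ has an obstruction, then there is a $t \geq 3$ such that each instance $W$ of $\LW_t$ can be transformed in linear time into a dataset that is a model of $\Pi$ if and only if $W$ has no solution.
\end{theorem}

As in Example~\ref{ex:hard}, the reduction attaches coordinates to the constants of a violation. This device is standard for cyclic queries \cite{bb} and in size bounds under functional dependencies \cite{glvv}. What is new is the choice of the violation, which need not be the obstruction itself. We distinguish two cases.

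If no violation folds onto a tree, we use one that is minimal under folding, as is done for unions of conjunctive queries \cite{chen}. Otherwise, we consider the violations that fold onto a tree and from which no cell can be removed, and we use a \emph{largest} one. In both cases we show that a violation of \emph{any} rule in the constructed dataset yields a solution of $W$.

\section{Symmetric--Transitive Closure}\label{sec:stc}

We now translate a compact program $\Pi$ into a basic program $\Pi^*$ by naming the equivalence classes. For each closure predicate $Q$ we introduce predicates $K_Q$ and $U_Q$. Intuitively, $K_Q(x,k)$ says that $k$ names the class of $x$, and $U_Q(x)$ says that $Q(x,x)$ holds. We delete the rules \eqref{eq:stc} and transform each remaining rule as follows.
\begin{itemize}
\item For each variable $x$ and each $Q$, add the body atom $K_Q(x,x_Q)$ with a fresh variable $x_Q$.
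\item Replace each body atom $Q(x,y)$ by $U_Q(x) \wedge U_Q(y)$, and identify $x_Q$ with $y_Q$.
\item If the head is $Q(x,y)$, replace the rule by three rules with heads $U_Q(x)$, $U_Q(y)$, and $x_Q \approx y_Q$.
\end{itemize}
Finally, for each $Q$ we add the rule
\begin{equation}\label{eq:fd}
K_Q(x,k) \wedge K_Q(x,k') \rightarrow k \approx k'.
\end{equation}
If $\Pi$ has no closure predicates, then $\Pi^* = \Pi$. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a compact program.
\begin{enumerate}
\item If $\Pi^*$ has no obstruction, then the compact representation of the materialisation can be computed, and maintained under insertions, in total expected time $O(N \log N)$ or deterministic time $O(N \log^2 N)$.
\item If $\Pi^*$ has an obstruction, then $\LW_t$ reduces in linear time to computing this representation, for some $t \geq 3$.
\end{enumerate}
Which case applies can be decided in time exponential in the size of $\Pi$.
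\end{theorem}

Under the sparse hyperclique hypothesis, a compact program thus has a near-linear algorithm exactly when $\Pi^*$ has no obstruction. This characterisation cannot be proved without the hypothesis, because each $\LW_t$ is expressed by one rule with a nullary head, and that rule has an obstruction.

In the first case, if $\Pi$ has no equality heads, we obtain an insertion function for the framework of Hu et al.\ \cite{hmh19}. We keep a list of the members of each class, and we output the new pairs whenever a list grows or two lists merge. The total expected time is $O(N \log N)$ plus the number of derived facts, where $N$ counts the facts received from outside the module.

\section{Consequences}

If equality is absent and the output must be explicit, then the restriction to compact programs can be dropped.

\begin{corollary}\label{cor:all}
Assume the sparse hyperclique hypothesis, and let $\Pi$ be any datalog program without negation, constants, and equality. All facts of its materialisation can be listed in near-linear time if and only if all its rules are frontier-guarded and it has no obstruction.
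\end{corollary}

We also obtain a result on queries under constraints. For Boolean queries, it extends the setting of \cite{ck,fdpc} to unions and to acyclic equality-generating dependencies. It allows self-joins and does not restrict the type of algorithm.

\begin{corollary}\label{cor:ucq}
Assume the sparse hyperclique hypothesis. Let $\Sigma$ be a basic program without obstructions, such as a set of functional dependencies. Let $q = q_1 \vee \dots \vee q_k$ be a union of Boolean conjunctive queries without constants, and let $\mathit{Goal}$ be a fresh nullary predicate. Then $q$ can be evaluated in near-linear time on the models of $\Sigma$ if and only if $\Sigma \cup \{q_i \rightarrow \mathit{Goal} \mid 1 \leq i \leq k\}$ has no obstruction.
\end{corollary}

\section{Conclusion}

We have shown that every compact program either reduces to congruence closure or is as hard as sparse triangle or hyperclique detection. Under the sparse hyperclique hypothesis, one custom algorithm and an automatic translation therefore cover all near-linear modules in this class.

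Our results concern data complexity. The set $\Gamma$ can be large, and we have not evaluated the algorithm empirically. We have also not treated deletions, negation, implicit representations of relations that are transitive but not symmetric, or the computation of only selected predicates. Extending the dichotomy in any of these directions would be of interest.

\appendix
\section{Appendix}

Until Section~\ref{app:main}, the program $\Pi$ is basic, and $m$ is the largest number of body atoms in its rules. We use the following observation throughout. Let $\sigma$ be a match in $D(X)$ of a rule whose head is an atom $H$. The constants of $H\sigma$ occur in one body fact and hence in one cell, so
\begin{equation}\label{eq:colour}
H\sigma \in D(X) \quad \text{if and only if} \quad \col(H\sigma) \in A.
\end{equation}
Consequently, a violated match stays violated when cells are added or removed, as long as it remains a match.

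\subsection{Proof of Theorem~\ref{thm:saturate}}

The intersection of closed sets is closed. By induction, the colours of each fact of $A$ lie in the $\pi$-image of a body atom. Hence the current template is indeed a template.

Let $n$ be the number of variables of $r$. Line~\ref{ln:merge} is executed at most $n$ times. By \eqref{eq:colour}, line~\ref{ln:fact} adds a new fact. In line~\ref{ln:dep}, the constants $u \neq u'$ have the same colour, so they share no cell and $p \geq 1$. The path is shortest, so $u \notin c_1$. Thus $\col(c_0 \cap c_1)$ is a closed set that does not contain $\col(u)$, and the dependency is new. The number of iterations is therefore at most exponential.

It suffices to examine trees with at most $2m$ cells. To see this, take a violated match in a tree and mark one cell for each body atom. Repeatedly delete unmarked leaves of the join tree and bypass unmarked nodes of degree two. The result is a join tree with at most $2m$ nodes, and the match is still violated. There are exponentially many such trees up to renaming, and each can be checked in exponential time.

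At the end of a run, every tree yields a model. So if $r$ is not resolved, the final template is an obstruction.

\begin{claim}\label{cl:lift}
Let $(B,\G)$ be a template over which every tree yields a model of $\Pi$. If some run resolves $r$, then $r$ has no violated match in $B$.
\end{claim}

\begin{proof}
Let $\mu$ be a match of $r$ in $B$. We show that the following invariant holds throughout the run: $\mu = \mu' \circ \pi$ for a homomorphism $\mu' : A \to B$ such that $\mu'^{-1}(G)$ is closed for each $G \in \G$. At the end of the run, this implies that $\mu$ is not violated. The invariant holds initially.

Consider an iteration with tree $X$. For a face $S$ of the current template, let $\langle S \rangle$ be the least face in $\G$ that contains $\mu'(S)$. It exists because $S \subseteq \cl(\alpha)$ for some $\alpha$, and by the invariant a face containing the colours of $\alpha\mu$ contains $\mu'(\cl(\alpha))$.

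For each $c \in X$, take a fresh copy $\hat c$ of $\langle \col(c) \rangle$. Glue the copies of neighbours $c$ and $d$ along $\langle \col(c \cap d) \rangle$. This gives a tree $\hat X$ over $(B,\G)$. Send each $w \in c$ to the constant of $\hat c$ with colour $\mu'(\col(w))$. This map is well defined because the cells containing $w$ are connected, and it is a homomorphism from $D(X)$ to $D(\hat X)$. The latter is a model, so the image of $\sigma$ is not violated.

For line~\ref{ln:fact}, this means that $\mu'$ maps the new fact into $B$. In the other two cases, $u$ and $u'$ have the same image. For line~\ref{ln:merge}, $\mu'$ therefore agrees on the identified colours. For line~\ref{ln:dep}, the common image lies in $\hat c_0$ and $\hat c_p$, and hence in $\hat c_0 \cap \hat c_1$. Thus $\mu'(\col(u)) \in \langle \col(c_0 \cap c_1) \rangle$, so the preimage of each face respects the new dependency.
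\end{proof}

Applying Claim~\ref{cl:lift} to the final template of another run shows that the choices do not matter. Applying it to all rules shows that $\Pi$ has no obstruction if all rules are resolved.

Finally, let the body of $r$ be acyclic. The variable sets of its atoms form a tree $X$ over the initial template, with $D(X) = A$. If the identity match is violated, we use it in the first iteration. This makes the head true, and the head stays true afterwards. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\mathcal{M}$ be the initial model of the facts and ground clauses asserted by Algorithm~\ref{alg:mat}. Its elements are the classes of ground terms under the entailed equalities, and it satisfies exactly the entailed atoms. Let $(I,\eta)$ be the output. Clearly $\eta$ is a homomorphism from $E$ to $I$ that is onto $\con(I)$.

\begin{claim}\label{cl:sound}
Every homomorphism $\mu$ from $E$ to a model $J$ of $\Pi$ factors through $\eta$.
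\end{claim}

\begin{proof}
Take as domain $\con(J)$ together with one further element. We interpret the auxiliary symbols so that $\Gamma$ holds under all variable assignments. Interpreting each constant $a$ of $E$ as $\mu(a)$ then satisfies everything asserted, and hence everything entailed, which proves the claim.

Consider an iteration with tree $X$. Call a map on the constants of some cells \emph{valid} if it sends the facts of these cells into $J$. Removing the edge between $c$ and $d$ splits the join tree into two sides, which share only the constants in $c \cap d$. Interpret $M_{c,d}$ as the set of restrictions to $c \cap d$ of the valid maps on the side of $c$.

Whatever values the terms $\mathsf{t}_{\alpha(c),a}$ take, they define a map on $c$. Valid maps on the subtrees around $c$ that agree with this map can be combined with it. So \eqref{eq:msg} holds, and $\Full_c$ implies that the map on $c$ extends to a valid map $h$ on all of $X$. For any such $h$, the substitution $h \circ \sigma$ is a match in the model $J$. This proves \eqref{eq:fact}.

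If the head is an equality, then $h(u) = h(u')$ for every valid $h$ on $X$. Suppose that two such maps $h$ and $h'$ agree on $c_{j-1} \cap c_j$. Combining $h$ on the side of $c_{j-1}$ with $h'$ on the side of $c_j$ gives a valid map, so $h(u) = h'(u') = h'(u)$. We can therefore set $g_j(h(c_{j-1} \cap c_j)) = h(u)$ for all valid $h$, and define $g_j$ arbitrarily elsewhere. If $\Full_{c_j}$ holds and $h$ is the corresponding extension, then both $s_j$ and $s_{j+1}$ have the value $h(u)$. This proves \eqref{eq:eq}.
\end{proof}

\begin{claim}\label{cl:complete}
$I$ is a model of $\Pi$.
\end{claim}

\begin{proof}
Let $\tau$ be a match of a rule $r$ in $I$. For each body atom $\alpha$, the fact $\alpha\tau$ is the image of a candidate. So there are an explicit fact $F_\alpha$ and a map $\theta_\alpha$ from the variables of $\alpha$ to the constants of $F_\alpha$ such that $\eta \circ \theta_\alpha$ agrees with $\tau$.

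We show that the following invariant holds throughout the run for $r$: $\tau = \tau' \circ \pi$ for a homomorphism $\tau' : A \to \mathcal{M}$ such that $g(\tau'(\bar b)) = \tau'(a)$ holds in $\mathcal{M}$ for each dependency $g : \bar b \to a$. It holds initially.

Consider an iteration. By the invariant, each ground term $\mathsf{t}_{\alpha,a}\theta_\alpha$ has the value $\tau'(a)$. The clauses assigned to a cell $c$ were asserted under $\theta_{\alpha(c)}$. Hence \eqref{eq:msg}--\eqref{eq:eq} hold in $\mathcal{M}$ when each constant $w$ is read as $\tau'(\col(w))$. Under this reading, every $D_c$ is true. By induction on the size of the side of $c$, clause \eqref{eq:msg} makes every $M_{c,d}$ true. So every $\Full_c$ is true.

Now \eqref{eq:fact} preserves the invariant in line~\ref{ln:fact}. The clauses \eqref{eq:eq} show that $s_0,\dots,s_{p+1}$ all have the same value. The equality of $s_0$ and $s_{p+1}$ preserves the invariant in line~\ref{ln:merge}, and that of $s_0$ and $s_1$ preserves it in line~\ref{ln:dep}.

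The run resolves $r$, so the head holds in $\mathcal{M}$ under $\tau$. If the head is an atom $H$, then its variables occur in some body atom $\alpha$. Thus $H\theta_\alpha$ is an entailed candidate, and $H\tau \in I$.
\end{proof}

By Claims~\ref{cl:sound} and~\ref{cl:complete}, $(I,\eta)$ is the materialisation. It remains to justify the encoding \eqref{eq:if}. A model of the equations satisfies the clauses, by congruence. Conversely, take a model of the clauses and add two elements $\top$ and $\bot$, extending its functions arbitrarily. Let $f_P$ return $\top$ on the tuples of $P$ and $\bot$ elsewhere. Let $\mathit{if}$ return the value of $s'$ on $(\top,\dots,\top)$ and the value of $s$ elsewhere. This satisfies \eqref{eq:if}, so the encoding preserves the entailed atoms and equalities.

Each explicit fact contributes $O(1)$ equations and candidate terms of size $O(1)$. A candidate is entailed as soon as its term joins the class of $\top$. The time bounds thus follow from those for congruence closure. The argument applies to each prefix of $E$. \qed

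\subsection{Proof of Theorem~\ref{thm:lower}}

Fix an obstruction $(A,\F)$. All complexes below are over this template. Since $\F$ is closed under intersection, two cells that lie in a common cell intersect in a cell.

A cell $c$ is an \emph{ear} for a complex $X$ if $c \cap \con(X)$ is a cell contained in some $d \in X$, called the \emph{parent} of $c$. Adding an ear gives a complex, because $c \cap e = (c \cap \con(X)) \cap (d \cap e)$ for each $e \in X$. An \emph{extension} of $X$ is obtained by adding zero or more ears in succession. An extension of a tree is a tree, and a tree is an extension of any one of its cells.

By following parents, we see that an extension of $X$ is a union of \emph{pendant trees} $T_c$ for $c \in X$. Each $T_c$ contains $c$, and its constants outside $c$ occur nowhere else. Conversely, attaching such trees to cells of $X$ gives an extension.

Call $X$ \emph{good} if $D(Y)$ is a model of $\Pi$ for every extension $Y$ of $X$, and \emph{bad} otherwise. All trees are good, extensions of good complexes are good, and $\F$ is bad.

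A \emph{morphism} $\varphi : X \to Y$ is a colour-preserving map from $\con(X)$ to $\con(Y)$ that sends each cell of $X$ into a cell of $Y$. It is a homomorphism from $D(X)$ to $D(Y)$. Its image $\varphi(X) = \{\varphi(c) \mid c \in X\}$ is a complex: if $\varphi(c) \subseteq c' \in Y$ and $\varphi(d) \subseteq d' \in Y$, then $\varphi(c) \cap \varphi(d) = \varphi(c) \cap (c' \cap d') \cap \varphi(d)$ is a cell.

\begin{claim}\label{cl:local}
Each subcomplex of a good complex is good. Each bad complex has a bad subcomplex with at most $m$ cells.
\end{claim}

\begin{proof}
Pendant trees attached to a subcomplex can, after renaming, be attached to the whole complex, and violated matches stay violated. For the second statement, a violated match in an extension uses at most $m$ cells, and so at most $m$ pendant trees. Their roots form a bad subcomplex.
\end{proof}

The next claim is a form of the familiar closure of Horn classes under products \cite{fagin}.

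\begin{claim}\label{cl:product}
Let $\varphi_i : X \to Y_i$ be a nonempty family of morphisms into good complexes. If any two distinct constants of $X$ have distinct images under some $\varphi_i$, then $X$ is good.
\end{claim}

\begin{proof}
When an ear $c$ is added to $X$, let each $\varphi_i$ send the new constants to fresh constants of the same colours, and add $\varphi_i(c)$ to $Y_i$ as an ear. This preserves the assumptions, so it suffices to show that $D(X)$ is a model. A violated match with an atom in the head stays violated under every $\varphi_i$, by \eqref{eq:colour}. A violated match with an equality in the head stays violated under some $\varphi_i$. Neither is possible.
\end{proof}

\begin{claim}\label{cl:glue}
Let $X = X_1 \cup X_2$ be a complex that has a morphism to a tree. Suppose that $\con(X_1) \cap \con(X_2) = e$ for a cell $e \in X_1 \cap X_2$. If $X_1$ and $X_2$ are good, then so is $X$.
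\end{claim}

\begin{proof}
Let $\psi : X \to T$ be a morphism to a tree. By adding an ear, we can assume that $\psi(e) \in T$. Rename the constants of $T$ so that $\psi$ is the identity on $e$ and all other constants of $T$ are new. As $T$ is an extension of $\{e\}$, the complex $X_1 \cup T$ is an extension of $X_1$, and so it is good.

Let $\varphi_1 : X \to X_1 \cup T$ be the identity on $\con(X_1)$ and $\psi$ on $\con(X_2)$. Define $\varphi_2$ symmetrically. Two constants of the same $X_i$ have distinct images under $\varphi_i$. For $w \in \con(X_1) \setminus e$ and $w' \in \con(X_2)$, we have $\varphi_1(w') \in \con(T)$ and $\varphi_1(w) \notin \con(T)$. Thus Claim~\ref{cl:product} applies.
\end{proof}

We next find room for the coordinates, using the idea behind the havens of Seymour and Thomas \cite{st}.

\begin{claim}\label{cl:haven}
Let $C$ be a complex that is not a tree. For some $t \geq 3$, there are cells $e_1,\dots,e_t \in C$ and sets $S_1,\dots,S_t$ such that
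\begin{itemize}
\item $S_i$ is a connected component of the Gaifman graph of $C$ with $e_i$ removed,
\item no cell of $C$ meets all the $S_i$, and
\item for each $j$, some cell $d_j \in C$ meets all $S_i$ with $i \neq j$.
\end{itemize}
\end{claim}

\begin{proof}
The Gaifman graph has a vertex set $Z$ that is either a clique contained in no cell, or a chordless cycle of length at least four. In the second case, a cell contains at most two vertices of $Z$, and if it contains two they are adjacent. In both cases, $Z \setminus e$ is nonempty and connected for each $e \in C$. Let $\beta(e)$ be the component that contains it after $e$ is removed.

For any $e,e' \in C$, the sets $Z \setminus e$ and $Z \setminus e'$ intersect or are adjacent. This is clear for a clique, and for a cycle the two sets can be disjoint only if they partition a cycle of length four. So some cell meets both $\beta(e)$ and $\beta(e')$. However, no cell meets all sets $\beta(e)$, since $e$ misses $\beta(e)$. Let $S_1,\dots,S_t$ be an inclusion-minimal subfamily of these sets such that no cell meets them all.
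\end{proof}

Note that
\begin{equation}\label{eq:component}
d \setminus S_i = d \cap e_i \quad \text{for each cell } d \in C \text{ that meets } S_i.
\end{equation}

\paragraph{The construction.}
Let $\rho : X \to C$ be a morphism, where $C$ is not a tree, and apply Claim~\ref{cl:haven} to $C$. For each $d \in C$, fix an index $j(d)$ such that $d$ misses $S_{j(d)}$. For each $c \in X$, fix a cell $c^\rho \in C$ that contains $\rho(c)$.

Let $W$ be an instance of $\LW_t$. We assume that no $W_j$ is empty, since otherwise we can output the empty dataset. For $w \in \con(X)$ and a tuple $\bar v$, let $w[\bar v]$ be the pair consisting of $w$ and the restriction of $\bar v$ to $\{i \mid \rho(w) \in S_i\}$. It has the colour of $w$. Let $c[\bar v] = \{w[\bar v] \mid w \in c\}$, and let
\[
X(W) = \{\, c[\bar v] \mid c \in X \text{ and } \bar v \in W_{j(c^\rho)} \,\}.
\]
This is well defined, because no constant of $c$ needs the missing coordinate $j(c^\rho)$. We define $C(W)$ in the same way, using the identity on $C$ and $d^\rho = d$.

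The set $X(W)$ is a complex. Indeed, $c[\bar v] \cap c'[\bar v']$ is a copy of the intersection of $c \cap c'$ with the sets $\{w \in c \mid \rho(w) \notin S_i\}$, over the coordinates $i$ on which $\bar v$ and $\bar v'$ are both defined and differ. By \eqref{eq:component}, each of these sets is either $c$ or has the colours $\col(c) \cap \col(c^\rho \cap e_i)$, so it is a cell.

Forgetting the coordinates gives morphisms $\pr : X(W) \to X$ and $\pr : C(W) \to C$. The map $w[\bar v] \mapsto \rho(w)[\bar v]$ is a morphism $X(W) \to C(W)$. If $\bar v$ is a solution, then the cells $c[\bar v]$ form a copy of $X$ in $X(W)$. The next claim provides a converse.

\begin{claim}\label{cl:section}
If there is a morphism $\iota : C \to C(W)$ such that $\pr \circ \iota$ is the identity, then $W$ has a solution.
\end{claim}

\begin{proof}
For $w \in S_i$, the constant $\iota(w)$ has an $i$th coordinate. Adjacent constants of $S_i$ have their images in a common cell, so they agree on this coordinate. As $S_i$ is connected, they all have the same value $v_i$.

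For each $j$, the set $\iota(d_j)$ lies in a cell $d[\bar v']$ with $\bar v' \in W_{j(d)}$. Applying $\pr$ gives $d_j \subseteq d$. So $d$ meets all $S_i$ with $i \neq j$, which forces $j(d) = j$. Moreover, $v'_i = v_i$ for all $i \neq j$. Hence $(v_1,\dots,v_t)$ is a solution.
\end{proof}

\begin{claim}\label{cl:key}
We can choose $X$, $C$, and $\rho$ so that $X$ is bad, and $X(W)$ is good whenever $W$ has no solution.
\end{claim}

\begin{proof}
We distinguish two cases.

\emph{Case 1: no bad complex has a morphism to a tree.} Up to renaming, there are finitely many bad complexes with at most $m$ cells, and there is at least one. Choose $X$ among them to be minimal under morphisms: for each such complex $Y$, a morphism $Y \to X$ implies a morphism $X \to Y$.

Let $C$ be a complex with as few constants as possible that has morphisms $\rho : X \to C$ and $C \to X$. By the case assumption, $C$ is not a tree. Every morphism from $C$ to itself permutes $\con(C)$, since otherwise its image would be a smaller choice for $C$.

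Suppose that $X(W)$ is bad. By Claim~\ref{cl:local}, it has a bad subcomplex $Y$ with at most $m$ cells. As $\pr$ maps $Y$ to $X$, there is a morphism $X \to Y$. Let $\kappa$ be the composition
\[
C \to X \to Y \to X(W) \to C(W).
\]
Then $\pr \circ \kappa$ is a permutation of some finite order $k$. The morphism $\iota = \kappa \circ (\pr \circ \kappa)^{k-1}$ satisfies Claim~\ref{cl:section}, so $W$ has a solution.

\emph{Case 2: some bad complex has a morphism to a tree.} Call a complex \emph{critical} if it is bad, has a morphism to a tree, and has no bad proper subcomplex. Critical complexes exist, and by Claim~\ref{cl:local} they have at most $m$ cells. Choose a critical $X$ with as many cells as possible and, subject to this, with as many constants as possible. Being bad, $X$ is not a tree. Let $C = X$, and let $\rho$ be the identity.

Suppose that $X(W)$ is bad, and let $Y$ be an inclusion-minimal bad subcomplex. It maps to $X$ and hence to a tree. So $Y$ is critical, and $|Y| \leq |X|$. We show that $\pr$ is an isomorphism from $Y$ to $X$.

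For each $i$, let $L_i$ be the set of cells of $X$ that meet $S_i$. For $c \in L_i$, obtain $c^+$ by replacing each $w \in S_i$ with a fresh duplicate $w^+$. Let $L_i^+ = \{c^+ \mid c \in L_i\}$ and $X_i = X \cup L_i^+$. By \eqref{eq:component}, $X_i$ is a complex. Identifying each $w^+$ with $w$ maps it to $X$, and hence to a tree.

For each $i$ and each value $a$, define $\varphi_{i,a} : Y \to X_i$ by sending $w[\bar v]$ to $w^+$ if $w \in S_i$ and $v_i = a$, and to $w$ otherwise. This morphism sends cells onto cells. Any two distinct constants of $Y$ have distinct images under some $\varphi_{i,a}$. By Claim~\ref{cl:product}, some image $Z = \varphi_{i,a}(Y) \subseteq X_i$ is bad. Write $e$, $L$, and $L^+$ for $e_i$, $L_i$, and $L_i^+$. Note that $e \notin L$ and $L \neq \emptyset$.

The complex $X$ is the union of $L \cup \{e\}$ and $X \setminus L$. Both contain the cell $e$, and by \eqref{eq:component} they share only its constants. By Claim~\ref{cl:glue}, one of them is bad. Since $X$ is critical and $L \neq \emptyset$, we conclude that $X = L \cup \{e\}$.

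Likewise, the bad complex $Z \cup \{e\}$ is the union of $(Z \cap L) \cup \{e\}$ and $(Z \cap L^+) \cup \{e\}$, which share only the constants of $e$. By Claim~\ref{cl:glue}, one of them is bad. Each is a copy of a subcomplex of $X$, so $Z$ contains all of $L$ or all of $L^+$. By symmetry, assume that $L \subseteq Z$.

As a proper subcomplex of $X$, the complex $L$ is good, so $Z \neq L$. Moreover,
\[
|Z| \leq |Y| \leq |X| = |L| + 1.
\]
Hence $Z$ has exactly one cell outside $L$, and $|Y| = |X|$. If this cell were $c^+$ for some $c \in L$, then $c^+ \cap \con(L) = c \cap e$ would make it an ear for $L$ with parent $c$. Then $Z$ would be good. So the cell is $e$, and $Z = X$.

It follows that $\pr$ maps the cells of $Y$ bijectively onto those of $X$. In particular, $Y$ has at least as many constants as $X$, and by the choice of $X$ it has no more. Thus $\pr : Y \to X$ is an isomorphism. Its inverse satisfies Claim~\ref{cl:section}, so $W$ has a solution.
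\end{proof}

To finish the proof, take $X$ from Claim~\ref{cl:key}. Fix an extension of $X$ that has a violated match, and let $T_c$ be its pendant trees. Attach to each cell $c[\bar v]$ of $X(W)$ a copy of $T_c$ whose other constants are fresh. This gives an extension $Y_W$ of $X(W)$ with $O(N)$ cells. We can construct $D(Y_W)$ in linear time, using radix sort to name its constants.

If $W$ has no solution, then $X(W)$ is good, so $D(Y_W)$ is a model. If $W$ has a solution, then $Y_W$ contains a copy of the fixed extension, whose violated match stays violated. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The program $\Pi^*$ is basic and has polynomial size, so the last statement follows from Theorem~\ref{thm:saturate}.

Call a dataset over the predicates of $\Pi^*$ \emph{sorted} if its constants split into \emph{individuals} and, for each $Q$, \emph{$Q$-names}, such that the second argument of $K_Q$ is a $Q$-name and all other arguments are individuals. The rules of $\Pi^*$ respect these sorts. Call a sorted dataset $D$ an \emph{encoding} if each individual has exactly one $K_Q$-successor for each $Q$. Then $\dec(D)$ consists of the facts of $D$ over the ordinary predicates of $\Pi$, and of all facts $Q(a,b)$ such that $U_Q(a)$ and $U_Q(b)$ are in $D$ and $a$ and $b$ have the same $K_Q$-successor.

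An encoding $D$ satisfies \eqref{eq:fd}, and $\dec(D)$ satisfies \eqref{eq:stc}. The matches of any other rule in $\dec(D)$ correspond to the matches of its translations in $D$, and the original head holds exactly when all translated heads hold. Hence
\begin{equation}\label{eq:dec}
D \text{ is a model of } \Pi^* \quad \text{if and only if} \quad \dec(D) \text{ is a model of } \Pi.
\end{equation}

\emph{Upper bound.} Given $E$, construct $E^*$ as follows. Keep the ordinary facts. For each constant $a$ and each $Q$, add $K_Q(a,a_Q)$ with $a_Q$ fresh. Replace each $Q(a,b)$ by $U_Q(a)$, $U_Q(b)$, and $K_Q(a,b_Q)$. This can be done one fact at a time.

Compute the materialisation $(J,\eta)$ of $\Pi^*$ on $E^*$ using Theorem~\ref{thm:upper}. Then $J$ is an encoding, $\dec(J)$ is a model of $\Pi$, and $\eta$ maps $E$ into $\dec(J)$ and onto its constants.

Now let $\mu$ be a homomorphism from $E$ to a model $J'$ of $\Pi$. Give a name to each $Q$-class of $J'$, and to each constant that occurs in no $Q$-fact. This yields an encoding $D'$ with $\dec(D') = J'$, which is a model of $\Pi^*$ by \eqref{eq:dec}. The map $\mu$ extends to a homomorphism $E^* \to D'$, which factors through $J$. So $\mu$ factors through $\dec(J)$. Thus $\dec(J)$ is the materialisation of $\Pi$ on $E$, and $J$ provides its compact representation.

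\emph{Lower bound.} By Theorem~\ref{thm:saturate}, some rule of $\Pi^*$ is not resolved. It is not of the form \eqref{eq:fd}, whose body is acyclic. Let $(A,\F)$ be the final template of a run on this rule. The run preserves sorts, and $\pi$ is onto. So $A$ is sorted, and each individual colour $a$ occurs in a fact $K_Q(a,b) \in A$ for each $Q$.

Every face $G$ that contains $a$ also contains each such $b$. To see this, let $G'$ be a face that contains $a$ and $b$. If $b \notin G$, then two copies of $G'$ glued along $G \cap G'$ form a tree that violates \eqref{eq:fd}. Also, $b$ is unique, since a single cell satisfies \eqref{eq:fd}. In any complex, each cell containing an individual $w$ therefore contains exactly one $K_Q$-successor of $w$. Two such cells share this successor, because they intersect in a cell.

Hence the dataset $D = D(Y_W)$ from the proof of Theorem~\ref{thm:lower} is an encoding. By \eqref{eq:dec}, $W$ has no solution if and only if $\dec(D)$ is a model of $\Pi$.

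Let $E$ contain the ordinary facts of $\dec(D)$ and, for each class of each $Q$, the facts $Q(a,a_0)$, where $a$ ranges over the class and $a_0$ is a fixed member. We can compute $E$ from $D$ in linear time, and its closure under \eqref{eq:stc} is $\dec(D)$. So $\dec(D)$ is a model exactly when materialising $E$ merges no constants, adds no ordinary facts, and leaves the classes unchanged. This can be read off the compact representation in linear time. \qed

\subsection{Proofs of Corollaries~\ref{cor:all} and~\ref{cor:ucq}}

For Corollary~\ref{cor:all}, Theorems~\ref{thm:upper} and~\ref{thm:lower} cover the case where all rules are frontier-guarded. Otherwise, some rule has $k \geq 2$ head variables that do not occur together in any body atom. Give each head variable $n$ values of its own, give each other variable one value, and let $E$ contain all resulting instances of the body atoms. Then $|E| = O(n^{k-1})$, but the materialisation has at least $n^k$ facts.

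For Corollary~\ref{cor:ucq}, first note that functional dependencies have acyclic bodies, so by Theorem~\ref{thm:saturate} they have no obstruction. Let $\Pi$ be the program in the statement. A model of $\Sigma$ without $\mathit{Goal}$ satisfies $q$ exactly when its materialisation under $\Pi$ contains $\mathit{Goal}$. So Theorem~\ref{thm:upper} gives one direction.

Conversely, a dataset is a model of $\Pi$ exactly when it is a model of $\Sigma$ and either contains $\mathit{Goal}$ or does not satisfy $q$. The first condition can be checked in near-linear time by Theorem~\ref{thm:upper}. A near-linear algorithm for $q$ on the models of $\Sigma$ would thus recognise the models of $\Pi$ in near-linear time. By Theorem~\ref{thm:lower} and the hypothesis, $\Pi$ then has no obstruction. \qed

\end{document}
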